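\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Inexact constraints without error bounds]{The Limits of Inexact Restoration when the Constraints are Evaluated without Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bueno, Larreal, and Mart\'{\i}nez gave an Inexact Restoration method that, unless restoration fails, drives inexactly evaluated measures of infeasibility and optimality to zero without using bounds on the evaluation errors. We determine how far any method can turn this into convergence for the exact problem. The approximations are assumed to converge with their first derivatives, at an unknown rate, and to satisfy a bounded deterioration condition.

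Suppose that the exact constraints satisfy a restoration inequality, with an unknown constant, on an $n$-dimensional polytope. If they lie in a given quasianalytic Denjoy--Carleman class (for example, if they are analytic), or if $n\le2$, the largest probability with which a randomized method can guarantee that all its limit points are KKT points is exactly $1/(n+1)$. The method that attains this value is conceptual. In every non-quasianalytic class, on a box with $n\ge3$ and with at least two constraints, the guaranteed probability is zero. Without the restoration inequality, every method has a one-dimensional convex instance on which, almost surely, some limit point violates even the sequential optimality condition L-AGP. In all our hard instances the objective function is linear and exact, and infeasibility never increases when the precision improves.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

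We study the problem
\begin{equation}\label{problem}
\text{Minimize } F(x)\quad\text{subject to}\quad H(x)=0,\quad x\in\Omega,
\end{equation}
where $\Omega\subset\R^n$ is a compact polytope with nonempty interior and $H$ takes values in $\R^m$. Only approximations $f(\cdot,y)$ and $h(\cdot,y)$ of $F$ and $H$ can be evaluated, where $y=0,1,2,\dots$ is a precision level. The approximations converge as $y\to\infty$, but the user does not know how fast. To level $y$ we attach the nominal precision $g(y)=2^{-y}$, which is not assumed to bound the errors.

Inexact Restoration (IR) methods go back to \cite{mp}. They were adapted to inexact objective functions in \cite{km,bkm}, and their complexity for exact constraints was analyzed in \cite{bm}. Bueno, Larreal, and Mart\'{\i}nez \cite{blm} joined these two lines in Algorithm BIRA, motivated by simulations for which no error estimates exist. In place of error bounds they assume that the objective function and the infeasibility deteriorate little when the precision improves. Their Theorem~8.2 says that, if restoration never fails, the infeasibility and the projected gradient tend to zero.

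Both quantities are computed with $f$ and $h$. For exact constraints, that conclusion yields the condition L-AGP \cite{ahm}: the limit $x^*$ is feasible, and there is a sequence $z^k\to x^*$ in $\Omega$ such that
\[
P_{D(z^k)}\big(z^k-\nabla F(z^k)\big)-z^k\to0,\qquad D(z)=\{x\in\Omega: H'(z)(x-z)=0\}.
\]
Every local minimizer satisfies L-AGP, without constraint qualifications \cite{ahm}. We ask whether BIRA, or any other method with the same information, can guarantee a conclusion about \eqref{problem} when the constraints are inexact.

The most favorable problems for IR are those on which exact restoration cannot get stuck. Let $c(x)=\frac12\|H(x)\|^2$. We call $H$ \emph{restorable} if there is $\sigma>0$ such that
\begin{equation}\label{rest}
\|P_\Omega(x-\nabla c(x))-x\|\ge\sigma\|H(x)\|\qquad\text{for all }x\in\Omega .
\end{equation}
With exact evaluations, \eqref{rest} prevents the restoration algorithm of \cite{blm} from stopping at an apparently infeasible point, provided that its parameter $r_{feas}$ is small enough. It also makes the KKT conditions necessary for optimality. It holds for all feasible linear constraints. The constant $\sigma$ is not known to the method.

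For a class $\mathcal C$ of instances, let $p^*(\mathcal C)$ be the supremum over randomized methods of the infimum over $\mathcal C$ of the probability that all limit points are KKT points of \eqref{problem}. Under the smoothness, consistency, feasibility, and deterioration assumptions of Section~\ref{assump}, we prove the following.

\begin{enumerate}
\item For restorable analytic constraints, $p^*=1/(n+1)$ on every polytope and for every $m\ge1$. Moreover, $n+1$ is the least number of deterministic methods such that one of them succeeds on each instance. The same holds in every quasianalytic Denjoy--Carleman class and, if $n\le2$, for all restorable constraints.
\item For restorable constraints in any non-quasianalytic class, and hence for restorable $C^\infty$ constraints, $p^*=0$ when $\Omega=[0,1]^n$, $n\ge3$, and $m\ge2$. No finite family of deterministic methods suffices, although a countable family does.
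\item Without \eqref{rest}, every method has a convex instance with $n=m=1$ on which, almost surely, some limit point violates L-AGP. So not even a countable family suffices.
\end{enumerate}

If either $\sigma$ or an error bound is known, one deterministic method is enough for restorable constraints, by standard arguments (Proposition~\ref{extra}). Our results thus measure the price of dispensing with both at once.

It is classical that degenerate constraints are unstable under perturbation \cite{robinson,abfg}. Recent work on noisy constraints, such as \cite{ob}, relies on bounded noise and a regularity condition. The closest negative result is Bakushinskii's theorem \cite{bak} that ill-posed linear equations cannot be regularized without the noise level. The mere fact that no deterministic method always succeeds is a phenomenon of the same kind.

In computable analysis, Bastounis, Hansen, and Vla\v{c}i\'c \cite{bhv} proved impossibility results for linear programs with approximate data, including results for randomized algorithms. Ziegler \cite{ziegler} found the least discrete advice needed for singular linear systems and eigenvector problems. In these two works both the data and the output carry error bounds, whereas here neither does. Our lower bound for linear programs adapts the flags of \cite{ziegler}. To our knowledge, the matching upper bound for nonlinear constraints, the thresholds in smoothness and dimension, and the almost sure failure of L-AGP are new.

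Section~\ref{algs} describes the methods under consideration and gives an example for BIRA. Section~\ref{plan} outlines the proofs, and Section~\ref{assump} lists the assumptions. Section~\ref{restorable} collects properties of restorable constraints. The lower bounds are proved in Section~\ref{lower} and shown to be sharp in Section~\ref{upper}. Section~\ref{concl} contains conclusions. The lemmas are proved in Appendix~A.

\medskip\noindent{\bf Notation}
\begin{enumerate}
\item $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $P_S$ is the Euclidean projection onto $S$.
\item $H'(x)$ is the Jacobian of $H$, and $Z(H)=\{x\in\Omega:H(x)=0\}$.
\item $\Delta(A,B)$ is the Hausdorff distance between nonempty compact sets.
\end{enumerate}

\section{Algorithms}\label{algs}

\subsection{The methods under consideration}

A \emph{method} produces points $x^y\in\Omega$, $y=0,1,2,\dots$. The point $x^y$ may depend in any way on the whole functions $f(\cdot,y')$ and $h(\cdot,y')$ with $y'\le y$, and measurably on a random seed. There is no limit on the number of evaluations or on the computational work. Upper bounds on probabilities below hold for outer probability.

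This covers algorithms that choose their own levels, as long as each iteration uses finitely many of them. Given such an algorithm, let $x^y$ be the last of its first $y$ iterates that is completed before any level above $y$ is consulted, or a fixed point of $\Omega$ if there is none. An algorithm that stops is understood to repeat its last iterate. The index of the selected iterate tends to infinity, so every limit point of $\{x^y\}$ is a limit point of the iterates. Our lower bounds therefore apply to BIRA and to any modification of it.

Suppose that on each instance of $\mathcal C$ at least one of $N$ given deterministic methods has only KKT limit points. Choosing one of them at random shows that $p^*(\mathcal C)\ge1/N$. Likewise, a countable family gives a method that succeeds with positive probability on each instance. This link between teams and randomization is familiar in inductive inference \cite{pitt}.

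\subsection{A run of BIRA}

The following example shows that the conclusion of \cite[Theorem~8.2]{blm} does not pass to the exact problem. In this subsection we use the notation of \cite{blm}. Let $\Omega=[0,1]^2$, $g_f=g_h=g$, and
\[
f(x,y)=F(x)=-x_2,\qquad h(x,y)=(x_1,\;x_1+g(y)x_2),\qquad H(x)=(x_1,x_1).
\]
Take $r=\theta_0=\frac12$, $r_{feas}=\frac14$, $\sigma_{min}=\sigma_{max}=4$, $\alpha_R=M=1$, and $N_{acce}=0$. In the restoration algorithm take $z^0=x^k$, $B_\ell=0$, and no problem-dependent procedure. Solve all subproblems exactly.

Assume that $x^k=(2^{-k},0)$ and $y^k=k$, and restore with level $k+1$. The projected gradient of $\frac12\|h\|^2$ at $x^k$ has norm $2^{-k}>r_{feas}\sqrt2\,2^{-k}$. One step is taken and accepted, and it gives $x_R^k=(2^{-k-1},0)$.

Put $\eta=2^{-k-1}$. The norm of $h$ has been halved, decreasing by $\sqrt2\,\eta$, while $g$ has decreased by $\eta$. So neither failure test of Step~1 is triggered. The test of Step~2 reads $-\frac{\sqrt2}{2}\eta\le-\frac{\sqrt2+1}{4}\eta$, which is true. The Jacobian of $h(\cdot,k+1)$ is nonsingular, so Step~3 returns and accepts $x^{k+1}=x^k_R$, with $y^{k+1}=k+1$.

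Thus, from $x^0=(1,0)$ and $y^0=0$, BIRA never declares failure and converges to $(0,0)$. This point \emph{maximizes} $F$ on $Z(H)=\{0\}\times[0,1]$ and does not satisfy L-AGP.

\section{Plan of the proofs}\label{plan}

The main results are Theorem~\ref{main}, which gives the value of $p^*$, and Theorem~\ref{nocq}, which deals with L-AGP. The argument has three parts.

\begin{enumerate}
\item We use constraints that depend on nonnegative coefficients. The coefficients are positive at every level and never increase with the precision. A method cannot tell which ones tend to zero. If $\ell+1$ nested patterns of surviving coefficients lead to disjoint sets of KKT points, the probability of success is at most $1/(\ell+1)$.
\item For linear constraints, a flag of faces of $\Omega$ provides $n+1$ such patterns. In dimension three we construct smooth restorable constraints with arbitrarily many. Without restorability the construction can be repeated at every scale.
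\item If the constraints are quasianalytic, or if $n\le2$, two nested restorable feasible sets of the same dimension coincide. Bounded deterioration allows a method to verify that a candidate set is nearly contained in the true feasible set. Hence guessing the dimension, which takes $n+1$ values, is enough to recover the feasible set.
\end{enumerate}

\section{General Assumptions}\label{assump}

Write $f(\cdot,\infty)=F$ and $h(\cdot,\infty)=H$. Level $\infty$ is never available to a method. An \emph{instance} is a family of functions with the following properties.

\smallskip\noindent{\bf Assumption S1} Smoothness: The functions $f(\cdot,y)$ and $h(\cdot,y)$ are continuously differentiable on $\Omega$. They and their first derivatives are bounded and Lipschitz, with constants independent of $y\le\infty$.

\smallskip\noindent{\bf Assumption S2} Consistency: As $y\to\infty$, $f(\cdot,y)\to F$ and $h(\cdot,y)\to H$ in $C^1(\Omega)$.

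\smallskip\noindent{\bf Assumption S3} Feasibility: $Z(H)\neq\emptyset$.

\smallskip\noindent{\bf Assumption S4} Bounded deterioration: There is $\beta\ge0$ such that
\begin{equation}\label{deter}
\|H(x)\|\le\|h(x,y)\|+\beta g(y)\qquad\text{for all }x\in\Omega\text{ and all }y.
\end{equation}

Assumption A8 of \cite{blm} requires, along the iterates, that improving the precision raise $\|h\|$ by at most $\bar\beta g(y)$. If this holds at all points and levels, summation gives \eqref{deter} with $\beta=2\bar\beta$.

An instance is \emph{monotone} if all its functions are $C^\infty$ on $\R^n$, $f(\cdot,y)=F$ for all $y$, and $\|h(x,y)\|$ is nonincreasing in $y$ for each $x\in\Omega$. A monotone instance satisfies Assumptions G1--G12, A5, and A8 of \cite{blm}. The other assumptions of that paper concern how the steps of BIRA are carried out.

To grade smoothness, let $M=(M_k)_{k\ge0}$ be nondecreasing and logarithmically convex, with $M_0=1$. We write $H\in C^M$ if, for some integer $N\ge1$, $H$ has a $C^\infty$ extension such that
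\begin{equation}\label{dc}
\|D^JH(x)\|\le N^{|J|+1}\,|J|!\,M_{|J|}\quad\text{for all multi-indices }J,\text{ if }\dist(x,\Omega)<1/N .
\end{equation}
This is a Denjoy--Carleman class. The choice $M_k=1$ gives the analytic maps, and $M_k=(k!)^a$ with $a>0$ gives the Gevrey classes. We use the following classical facts; see \cite[Sections 1.3 and 2.1]{thilliez} and \cite[Chapter~19]{rudin}.
\begin{itemize}
\item The germs of class $C^M$ form a ring that contains the analytic germs. They are stable under composition, and the implicit function theorem holds in the class.
\item The class is called \emph{quasianalytic} if every germ with null Taylor series is null. This happens if and only if $\sum_k M_k/((k+1)M_{k+1})=\infty$. In that case, a function of the class on a ball that vanishes on a nonempty open subset vanishes identically.
\item A class that is not quasianalytic contains a nonzero function on $\R$ with compact support.
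\end{itemize}

\section{Theoretical Results Concerning Restorable Constraints}\label{restorable}

The lemmas of this section are tools, and we claim no novelty for them. The first one characterizes restorability in terms that are invariant under affine changes of variables.

\begin{lemma}\label{criterion}
Let $H$ have a Lipschitz Jacobian on $\Omega$. Then $H$ is restorable if and only if every stationary point of $c$ on $\Omega$ belongs to $Z(H)$ and there is $K>0$ such that
\begin{equation}\label{eb}
\dist(x,Z(H))\le K\|H(x)\|\qquad\text{for all }x\in\Omega.
\end{equation}
In that case $Z(H)$ is nonempty and connected, and every local minimizer of \eqref{problem} is a KKT point.
\end{lemma}

In the rest of the section we work in one of two cases.
\begin{itemize}
\item[(Q)] A quasianalytic class $C^M$ is fixed. A map $H$ is \emph{$N$-smooth} if it satisfies \eqref{dc}.
\item[(L)] $n\le2$. A map $H$ is \emph{$N$-smooth} if $\|H\|\le N$, $\|H'\|\le N$, and $H'$ is $N$-Lipschitz on $\Omega$.
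\end{itemize}
Let $\E_N$ be the set of $N$-smooth maps $H:\Omega\to\R^m$ such that $Z(H)$ is nonempty and connected and \eqref{eb} holds with $K=N$. These sets increase with $N$. Let $\E$ be their union. By Lemma~\ref{criterion}, $\E$ contains every restorable map that is $N$-smooth for some $N$. The next lemma says that each $\E_N$ is compact.

\begin{lemma}\label{compact}
Every sequence in $\E_N$ has a subsequence $\{H_k\}$ that converges in $C^1(\Omega)$ to some $H\in\E_N$, with $\Delta(Z(H_k),Z(H))\to0$.
\end{lemma}

Lemma~\ref{dimension} provides the dimension $d(H)$ of the feasible set. Its proof starts from the theorem of Behling and Iusem \cite{bi} that a system of smooth equations satisfying a local form of \eqref{eb}, with no further constraints, defines a manifold. We include an argument for that step.

\begin{lemma}\label{dimension}
In cases {\rm(Q)} and {\rm(L)} there is a function $d:\E\to\{0,\dots,n\}$ with the following properties.
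\begin{enumerate}
\item[(a)] If $G,H\in\E$, $Z(G)\subset Z(H)$, and $d(H)\le d(G)$, then $Z(G)=Z(H)$.
\item[(b)] If $H_k\to H$ as in Lemma~\ref{compact}, then $d(H)\le d(H_k)$ for all large $k$.
\end{enumerate}
\end{lemma}

By compactness, property (a) survives when the inclusion is only approximate.

\begin{lemma}\label{delta}
In cases {\rm(Q)} and {\rm(L)}, for all $G\in\E$ and $N\ge1$ there is $\delta(G,N)>0$ with the following property. If $H\in\E_N$, $d(H)\le d(G)$, and $\|H\|\le\delta(G,N)$ on $Z(G)$, then $\Delta(Z(G),Z(H))\le1/N$.
\end{lemma}

\section{Lower bounds}\label{lower}

Fix a method, an affine function $F$, and a finite or countable set $I\subset\R$. We use constraints of the form
\begin{equation}\label{family}
H_s(x)=\Big(H^0(x),\ \sum_{i\in I}s_i\varphi_i(x)\Big),\qquad s\in[0,1]^I .
\end{equation}
Here $H^0:\R^n\to\R^{m-1}$ and the $\varphi_i$ are $C^\infty$, $\varphi_i\ge0$ on $\Omega$, and $\sum_i\max_Q|D^J\varphi_i|<\infty$ for every $J$ and every compact set $Q$. We assume that every $Z(H_s)$ is nonempty.

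A \emph{history} is a finite sequence $\pi=(s^0,\dots,s^y)$ in $(0,1]^I$ that is nonincreasing in each coordinate. An infinite sequence of this kind has a coordinatewise limit $s$. It defines a monotone instance with $h(\cdot,y)=H_{s^y}$ and $H=H_s$, where S2 follows from dominated convergence.

The distribution of $x^y$ is determined by $\pi=(s^0,\dots,s^y)$. Let $q(\pi,U)$ be the probability that $x^y\in U$. If $U$ is open and contains all the limit points, then $x^y\in U$ for all large $y$. So Fatou's lemma gives
\begin{equation}\label{fatou}
\Pr[\text{all limit points lie in }U]\le\liminf_{y\to\infty}q\big((s^0,\dots,s^y),U\big).
\end{equation}

For $a\in\R$, an \emph{$a$-extension} of $\pi$ is a history that begins with $\pi$, possibly $\pi$ itself, in which the coordinates with index $i\le a$ do not change after the end of $\pi$. If $a\le b$, every $b$-extension is an $a$-extension.

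The next lemma finds a target set from which the method can be driven away again and again. It is a probabilistic, nested version of the locking sequence argument of Blum and Blum \cite{blum}.

\begin{lemma}\label{lock}
Let $\pi$ be a history, let $a_0\le b_0\le a_1\le\dots\le a_\ell\le b_\ell$, and let $U_0,\dots,U_\ell$ be pairwise disjoint open sets. Then there are an index $j$ and an $a_0$-extension $\pi^*$ of $\pi$ such that every $a_j$-extension of $\pi^*$ has a $b_j$-extension $\pi'$ with $q(\pi',U_j)\le1/(\ell+1)$.
\end{lemma}

When $I=\{1,\dots,\ell\}$, we say that $s$ has \emph{type} $j\in\{0,\dots,\ell\}$ if $s_i>0$ exactly for $i\le j$. All the vectors in a history have type $\ell$.

\begin{cor}\label{finite}
Let $I=\{1,\dots,\ell\}$ and let $X_0,\dots,X_\ell$ be pairwise disjoint compact sets. Then there are an index $j$ and an instance as above, with limit $s$ of type $j$, on which all limit points lie in $X_j$ with probability at most $1/(\ell+1)$.
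\end{cor}

We first apply this to linear programs.

\begin{theorem}\label{linear}
Let $\Omega$ be any $n$-dimensional polytope and let $m\ge1$. For every method there is a monotone instance, with $F$ affine and with $H$ and all the $h(\cdot,y)$ affine and restorable, on which all limit points are KKT points with probability at most $1/(n+1)$.
\end{theorem}

\begin{proof}
Take faces $\Omega=\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_n$ with $\dim\Gamma_j=n-j$. For $1\le i\le n$, let $\varphi_i$ be affine, null on $\Gamma_i$, and positive on $\Omega\setminus\Gamma_i$. Use \eqref{family} with $H^0=0$. If $s$ has type $j$, then $Z(H_s)=\Gamma_j$. The function $c$ is convex and \eqref{eb} is Hoffman's bound \cite{hoffman}, so $H_s$ is restorable by Lemma~\ref{criterion}.

Let $F=-\sum_i\eta^i\varphi_i$ with $\eta>0$. The minimum of $F$ on $\Gamma_n$ is zero. For $j<n$, its minimum on $\Gamma_j$ is $-\eta^{j+1}(\max_{\Gamma_j}\varphi_{j+1}+O(\eta))$, where $\max_{\Gamma_j}\varphi_{j+1}>0$. For small $\eta$ these $n+1$ values are distinct, so the sets $X_j$ of minimizers of $F$ on $\Gamma_j$ are pairwise disjoint. The KKT points of a linear program are its minimizers. Now apply Corollary~\ref{finite}.
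\end{proof}

The next theorem replaces the $n+1$ faces by arbitrarily many nested feasible sets in dimension three. The difficulty is to keep all of them restorable while the approximations remain monotone.

\begin{theorem}\label{smooth}
Let $\Omega=[0,1]^n$ with $n\ge3$, let $m\ge2$ and $F(x)=-x_1$, and let $C^M$ be non-quasianalytic. For every method and every $\ell\ge1$ there is a monotone instance, with $H$ and all the $h(\cdot,y)$ restorable and of class $C^M$, on which all limit points are KKT points with probability at most $1/(\ell+1)$.
\end{theorem}

\begin{proof}
Unused variables and null constraints can be added to the construction, so we take $n=3$ and $m=2$. After rescaling the first variable, we work with $x=(t,u,w)\in[0,4\ell]\times[0,1]^2$ and $F=-t/(4\ell)$.

\emph{Construction.} There is $\chi$ of class $C^M$ with
\[
\chi=0\text{ on }(-\infty,0],\quad\chi=1\text{ on }[1,\infty),\quad\chi'>0\text{ on }(0,1),\quad\chi(1/2)=1/2 .
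\]
Indeed, square a nonzero real function of the class with compact support, and translate it so that its support begins at $0$. Its primitive $\Xi$ from $-\infty$ is positive exactly on $(0,\infty)$. Let $\chi$ be the normalized primitive of $\Xi(t)\Xi(1-t)$.

Put $\kappa=1+2\max\chi'$ and $o_i=4(\ell-i)$ for $0\le i\le\ell$. Put $t_0=4\ell$ and $t_i=o_i+\frac32$ for $i\ge1$. Define
\begin{gather*}
\psi(t)=2\sum_{i=1}^\ell\big[\chi(t-o_i-1)-\chi(t-o_i-3)\big],\\
A(t)=\sum_{i=1}^\ell s_i\,\chi(t-o_i),\qquad B(t)=\kappa\sum_{i=1}^\ell s_i\int_{-\infty}^{t-t_i}\chi(\tau)\,d\tau,\\
H_s(t,u,w)=(R_1,R_2)=\big(u+w-\psi(t),\ A(t)u+B(t)\big).
\end{gather*}
This family has the form \eqref{family} and is of class $C^M$. For $i\ge1$, the function $\psi$ is zero on $[o_i,o_i+1]$, rises to $2$ on $[o_i+1,o_i+2]$, equals $2$ on $[o_i+2,o_i+3]$, and returns to zero on $[o_i+3,o_i+4]$. Also $\psi(t_i)=1$ and $\psi'(t_i)>0$.

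The idea is that $R_1=0$ already forces $u=0$ wherever $\psi=0$. There the equation $u=0$ can be switched on without harming \eqref{eb}. Once it is on, the feasible set runs into the facet $w=1$ and ends.

Let $s$ have type $j$. Then $A=0$ for $t\le o_j$, and $B>0$ exactly for $t>t_j$. If $j\ge1$, then $A\ge s_j$ for $t\ge o_j+1$. Therefore
\begin{equation}\label{zj}
Z(H_s)=\{(t,u,w)\in\Omega:\ t\le t_j,\ \ u+w=\psi(t),\ \ u=0\text{ if }t\ge o_j\}.
\end{equation}
This set meets every slice $\{t\}\times[0,1]^2$ with $0\le t\le t_j$.

\emph{Proof of \eqref{eb}.} The constants here may depend on $s$. There are three cases.
\begin{itemize}
\item Let $t\le o_j+1$, which is always so if $j=0$. Every point of the slice with $u+w=\psi(t)$ is feasible. Moving $(u,w)$ towards $(0,0)$ or $(1,1)$, we reach one within distance $|R_1|$.
\item Let $o_j+1\le t\le t_j$. Then $u\le R_2/s_j$ and $|w-\psi(t)|\le|R_1|+u$. So the feasible point $(t,0,\psi(t))$ is within distance $O(\|H_s(x)\|)$.
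\item Let $t>t_j$. Then $\psi(t)-1\le|R_1|+u\le|R_1|+R_2/s_j$ and $B(t)\le R_2$. Since $\psi'(t_j)>0$ and $B>0$ on $(t_j,4\ell]$, the function $\max\{\psi(t)-1,B(t)\}$ is bounded below there by a positive multiple of $t-t_j$. Hence $t-t_j=O(\|H_s(x)\|)$. Replacing $t$ by $t_j$ changes both $x$ and $H_s(x)$ by $O(\|H_s(x)\|)$ and leads to the previous case.
\end{itemize}

\emph{Stationary points of $c$ are feasible.} On a slice with $t\le t_j$, the function $c$ is convex with minimum zero, so only feasible points can be stationary. Let $t>t_j$, so that $R_2>0$. We construct a feasible descent direction $e=(-1,e_u,e_w)$.

There are two exceptional situations: $\psi'(t)>0$ with $(u,w)=(0,0)$, and $\psi'(t)<0$ with $(u,w)=(1,1)$. In these take $e_u=e_w=0$. Then $R_1\nabla R_1^Te=R_1\psi'(t)\le0$, because $0\le\psi\le2$. Otherwise there is a feasible direction with $e_ue_w\ge0$ and $e_u+e_w=-\psi'(t)$, and for it $\nabla R_1^Te=0$. In every situation $e_u\le\max\{-\psi'(t),0\}$. Since $A'\ge0$,
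\[
\nabla R_2^Te\le-B'(t)+A(t)\max\{-\psi'(t),0\}.
\]
If $\psi'(t)\ge0$, the right-hand side is negative because $B'(t)\ge\kappa s_j\chi(t-t_j)>0$. If $\psi'(t)<0$, then $t\in(o_i+3,o_i+4)$ for some $i$. There $\chi(t-o_{k})=\chi(t-t_{k})$ for all $k\ge1$, so $B'(t)=\kappa A(t)>0$. As $|\psi'|<\kappa$, the right-hand side is again negative. Thus $\nabla c^Te<0$. By Lemma~\ref{criterion}, $H_s$ is restorable.

\emph{KKT points have $t=t_j$.} Let $x$ be feasible with $t<t_j$. It suffices to find a feasible direction $e$ of $\Omega$ with first component $1$ and $H_s'(x)e=0$. If $t\ge o_j$, take the velocity of the feasible curve $t\mapsto(t,0,\psi(t))$. If $t<o_j$, then $\nabla R_2=0$, and we only need $e_u+e_w=\psi'(t)$. This is possible if $(u,w)$ is neither $(0,0)$ nor $(1,1)$. At those two corners $\psi(t)\in\{0,2\}$, so $\psi'(t)=0$ and $e=(1,0,0)$ works.

The slices $X_j=\{x\in\Omega:t=t_j\}$ are pairwise disjoint, and Corollary~\ref{finite} completes the proof.
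\end{proof}

Without restorability a minimizer need not be a KKT point, and L-AGP is the appropriate target. Then a single instance defeats the method almost surely. The construction is related to the classical examples of semicontinuous functions that are not countable unions of continuous functions \cite{mp95}.

\begin{theorem}\label{nocq}
Let $n=m=1$, $\Omega=[0,1]$, and $F(x)=x$. For every method there is a monotone instance, with $H$ and all the $h(\cdot,y)$ convex and nonnegative, on which the probability that all limit points satisfy L-AGP is zero.
\end{theorem}

\begin{proof}
Let $\xi$ be a convex $C^\infty$ function that is null on $(-\infty,0]$ and positive on $(0,\infty)$. Let $I=\mathbb Q\cap(0,1)$, take summable weights $\omega_i>0$, and put $\varphi_i(x)=\omega_i\xi(i-x)$ in \eqref{family}. For $s\ne0$ we have $Z(H_s)=[t(s),1]$, where $t(s)=\sup\{i:s_i>0\}$. If $z>t(s)$, then $H_s'(z)=0$ and $P_{D(z)}(z-1)-z=-z$. So no point other than $t(s)$ satisfies L-AGP.

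We build an infinite history in stages. Start with the single vector $s^0\equiv1$ and the interval $[a^0,b^0]=[\frac14,\frac34]$. Stage $k\ge1$ has three steps.
\begin{enumerate}
\item Choose $k+1$ disjoint nondegenerate closed subintervals of $[a^{k-1},b^{k-1}]$, with disjoint open neighborhoods. Apply Lemma~\ref{lock} to them and to the current history. This selects an interval $[a^k,b^k]$, its neighborhood $U^k$, and an $a^{k-1}$-extension $\pi^*_k$, which becomes the current history.
\item For $p=1,\dots,k$ in turn, replace the current history by a $b^p$-extension $\pi'$ with $q(\pi',U^p)\le1/(p+1)$.
\item Append the vector obtained from the last one by halving the coordinates with index $i>b^k$.
\end{enumerate}
The intervals are nested, so $a^p\le b^{p'}$ for all $p$ and $p'$. Hence every extension made after the choice of $\pi_p^*$ is an $a^p$-extension. By Lemma~\ref{lock}, step (2) is always possible.

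In the limit $s$, the coordinates $i\le a^p$ are positive. The coordinates $i>b^p$ are zero, since they are halved infinitely often. Therefore $t(s)\in[a^p,b^p]\subset U^p$ for every $p\ge1$. By step (2) and \eqref{fatou}, the probability that $x^y\to t(s)$ is at most $1/(p+1)$ for every $p$.
\end{proof}

\section{Sharpness and convergence}\label{upper}

We now describe $n+1$ methods, one for each guess of the dimension of the feasible set. They search over $\E$ and use the numbers $\delta(G,N)$, which come from a compactness argument. They show that the available information suffices, and they are not meant to be implemented.

\medskip\noindent{\bf Algorithm \ref{upper}.1 (DIM)}

Given $\bar d\in\{0,\dots,n\}$, do the following for $y=0,1,2,\dots$.

\smallskip\noindent{\bf Step 1.} Find the largest $N\in\{1,\dots,y\}$ for which there is $G\in\E$ with $d(G)=\bar d$ and
\begin{equation}\label{test}
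\max_{x\in Z(G)}\|h(x,y)\|+Ng(y)\le\delta(G,N).
\end{equation}
Call these $N_y$ and $G_y$. If there is no such $N$, take any $x^y\in\Omega$ and skip Step~2.

\smallskip\noindent{\bf Step 2.} Let $x^y$ be a global minimizer of $f(\cdot,y)$ on $Z(G_y)$.

\begin{theorem}\label{dim}
Suppose that S1--S4 hold and that $H$ is restorable. Suppose also that $H$ belongs to the fixed quasianalytic class $C^M$, or that $n\le2$. If $\bar d=d(H)$, then every limit point of DIM is a global minimizer and a KKT point of \eqref{problem}.
\end{theorem}

\begin{proof}
By Lemma~\ref{criterion}, $H\in\E_{N_0}$ for some $N_0\ge\beta$. Fix $N$. With $G=H$, the left-hand side of \eqref{test} tends to zero by S2, while the right-hand side is a positive constant. Hence $N_y$ is defined for large $y$, and $N_y\to\infty$.

When $N_y\ge N_0$ we have $H\in\E_{N_y}$. Moreover, \eqref{deter} and \eqref{test} give $\|H\|\le\delta(G_y,N_y)$ on $Z(G_y)$. Lemma~\ref{delta} then yields $\Delta(Z(G_y),Z(H))\le1/N_y$.

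So every limit point $x^*$ is feasible. Any $z\in Z(H)$ is a limit of points $z^y\in Z(G_y)$, and $f(x^y,y)\le f(z^y,y)$. By S2, $F(x^*)\le F(z)$. Finally, $x^*$ is a KKT point by Lemma~\ref{criterion}.
\end{proof}

The next theorem combines the lower and upper bounds.

\begin{theorem}\label{main}
Let $\mathcal R$ be the class of instances that satisfy S1--S4 with $H$ restorable, and let $\mathcal R^M$ be the subclass with $H\in C^M$. If $\Omega=[0,1]^n$ and $m\ge2$, then
\[
p^*(\mathcal R^M)=\begin{cases}\dfrac1{n+1}&\text{if }n\le2\ \text{ or }\ \displaystyle\sum_{k}\frac{M_k}{(k+1)M_{k+1}}=\infty,\\[2ex]
0&\text{otherwise.}\end{cases}
\]
Moreover, $p^*(\mathcal R)=1/(n+1)$ for $n\le2$, and $p^*(\mathcal R)=0$ for $n\ge3$.

The assertions with value $1/(n+1)$ hold for every $n$-dimensional polytope and every $m\ge1$. In those cases $n+1$ is the least number of deterministic methods such that, on each instance, one of them has only KKT limit points.
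\end{theorem}

\begin{proof}
Affine maps belong to every class $C^M$, so Theorem~\ref{linear} gives $p^*\le1/(n+1)$ in all cases. In particular, $n$ deterministic methods never suffice. In cases (Q) and (L), Theorem~\ref{dim} shows that one of the $n+1$ versions of DIM succeeds on each instance. Choosing $\bar d$ uniformly at random attains the bound. In the remaining cases, let $\ell\to\infty$ in Theorem~\ref{smooth}.
\end{proof}

Theorem~\ref{smooth} also has a version with a tolerance. If exact feasibility is required in the limit, no method improves by more than a constant factor on guessing the optimal value.

\begin{cor}\label{value}
Let $\Omega=[0,1]^n$, $n\ge3$, $m\ge2$, and $0<\epsilon\le\frac12$. Consider the instances of $\mathcal R$ with $-1\le F\le0$, and denote the optimal value by $F^*$. The best guaranteed probability that all limit points are feasible and satisfy $F\le F^*+\epsilon$ lies between $1/\lceil1/\epsilon\rceil$ and $2\epsilon$.
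\end{cor}

Finally, we record that the obstruction disappears if either missing quantity is supplied. Both parts of the proposition are standard: the first is the residual method of regularization theory, and the second is exact penalization.

\begin{prop}\label{extra}
Suppose that S1--S3 hold.
\begin{enumerate}
\item[(a)] Let $e_y\to0$ satisfy $\|h(x,y)\|\le e_y$ on $Z(H)$. Let $x^y$ minimize $f(\cdot,y)$ on $\{x\in\Omega:\|h(x,y)\|\le e_y\}$. Then every limit point is a global minimizer of \eqref{problem}.
\item[(b)] Let \eqref{rest} hold and let $\rho>\max_\Omega\|\nabla F\|/\sigma$. Let $x^y$ be a stationary point on $\Omega$ of $f(x,y)+\rho(\|h(x,y)\|^2+g(y)^2)^{1/2}$. Then every limit point is a KKT point of \eqref{problem}.
\end{enumerate}
\end{prop}

Part (a) needs an upper bound on $\|h\|$ in terms of $\|H\|$, whereas bounded deterioration gives the opposite inequality. Part (b), with $\rho=1,2,\dots$, shows that countably many methods suffice for $\mathcal R$. So the bound in Theorem~\ref{smooth} cannot be replaced by probability zero on a single instance, in contrast with Theorem~\ref{nocq}.

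\section{Conclusions}\label{concl}

Bounded deterioration replaces error bounds in the analysis of IR methods. When the constraints are inexact and may be degenerate, it does not replace them for convergence to the exact problem. The passage from \cite[Theorem~8.2]{blm} to KKT points of \eqref{problem} is impossible for every method, even if the objective function is exact, the deterioration is zero, and the constraints are restorable at every level and in the limit.

For restorable constraints we have measured what is missing. In a quasianalytic class, or in dimension at most two, it is one integer between $0$ and $n$. For smooth constraints in higher dimension, no choice among finitely many alternatives is enough. A method that aims at the exact problem thus needs additional information, such as an error estimate or a lower bound on $\sigma$.

Some questions remain. In the non-quasianalytic case with $n\ge3$, we have not treated $m=1$ or polytopes other than boxes. Theorem~\ref{smooth} concerns KKT points, and we do not know whether it holds for the weaker condition L-AGP. We also do not know whether DIM has an efficient counterpart.

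\appendix
\section{Proofs of auxiliary results}

\subsection{Proof of Lemma~\ref{criterion}}

Write $Z=Z(H)$. Let $L\ge1$ bound $\|H'\|$ and the Lipschitz constants of $H'$ and $\nabla c$.

Assume \eqref{rest}, with $\sigma<1$ without loss of generality. Stationary points of $c$ are clearly feasible. Let $S(x)=P_\Omega(x-\nabla c(x)/L)$. The standard properties of the gradient mapping \cite[Chapter~10]{beck} give
\[
c(S(x))\le c(x)-\tfrac L2\|S(x)-x\|^2,\qquad L\|S(x)-x\|\ge\|P_\Omega(x-\nabla c(x))-x\|.
\]
Hence $c(S(x))\le(1-\sigma^2/L)c(x)$. Also $\|S(x)-x\|\le\|H(x)\|$. So the iterates $S^k$ converge uniformly to a continuous map $S^\infty:\Omega\to Z$, and $\|S^\infty(x)-x\|\le K\|H(x)\|$ for some $K$. This proves \eqref{eb}. Since $S^\infty$ fixes $Z$, the set $Z=S^\infty(\Omega)$ is nonempty and connected.

Let $x$ be a local minimizer of \eqref{problem}, and let $e$ be a feasible direction of $\Omega$ at $x$ with $H'(x)e=0$. By \eqref{eb}, $\dist(x+\tau e,Z)=o(\tau)$ as $\tau\downarrow0$. So $\nabla F(x)^Te\ge0$, and Farkas' lemma gives the KKT conditions.

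Conversely, assume the two conditions of the lemma. Let $x\in\Omega$, let $z$ be a nearest point of $Z$, and put $p=P_\Omega(x-\nabla c(x))-x$. If $\|H(x)\|\le1/(LK^2)$, then
\[
\|H(x)+H'(x)(z-x)\|\le\tfrac L2\|z-x\|^2\le\tfrac12\|H(x)\|.
\]
The projection satisfies $(\nabla c(x)+p)^T(z-x-p)\ge0$. Together these inequalities give
\[
\tfrac12\|H(x)\|^2\le-\nabla c(x)^T(z-x)\le p^T(z-x-\nabla c(x))\le(K+L)\|p\|\,\|H(x)\|.
\]
On the compact set where $\|H(x)\|\ge1/(LK^2)$, the ratio $\|p\|/\|H(x)\|$ is continuous and positive. This proves \eqref{rest}. \qed

\subsection{Proof of Lemma~\ref{compact}}

By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1(\Omega)$ to an $N$-smooth map $H$. In case (Q) the theorem is applied to all the derivatives of the extensions, on compact subsets of $\{\dist(x,\Omega)<1/N\}$.

Every limit point of a sequence $x_k\in Z(H_k)$ lies in $Z(H)$. So $Z(H)\neq\emptyset$ and $\max_{x\in Z(H_k)}\dist(x,Z(H))\to0$. For $x\in Z(H)$, \eqref{eb} gives $\dist(x,Z(H_k))\le N\max_\Omega\|H_k-H\|$. Hence $\Delta(Z(H_k),Z(H))\to0$. Inequality \eqref{eb} passes to the limit, and a Hausdorff limit of compact connected sets is connected. \qed

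\subsection{Proof of Lemma~\ref{dimension} in case (Q)}

Let $H\in\E_K$ and $Z=Z(H)$. For a face $\Gamma$ of $\Omega$, let $E_\Gamma$ be its direction space. Let $C_\Gamma\supset E_\Gamma$ be the cone of feasible directions of $\Omega$ at the relative interior points of $\Gamma$. This cone is defined by the facets that contain $\Gamma$. Hence $z-z'\in C_\Gamma$ whenever $z\in\Omega$ and $z'\in\operatorname{aff}\Gamma$.

Call $x\in Z$ \emph{regular} if all the points of $Z$ near $x$ lie in the relative interior of one face. Regular points are dense in $Z$: in any nonempty relatively open subset of $Z$, a point lying on the fewest facets is regular.

\emph{Step 1: regular points.} Let $x$ be regular, with face $\Gamma$. Put $T(x)=E_\Gamma\cap\ker H'(x)$, and let $\Pi$ be the orthogonal projector onto $H'(x)E_\Gamma$. Near $x$, the set
\begin{equation}\label{manifold}
V=\{z\in\operatorname{aff}\Gamma:\Pi H(z)=0\}
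\end{equation}
is a manifold with tangent space $T(x)$ at $x$, and $Z\subset V\subset\Omega$ there.

Let $z\in V$ be close to $x$, and let $z'$ be a nearest point of $Z$. Then $z'$ is also close to $x$. Since $(I-\Pi)H'(x)$ vanishes on $E_\Gamma$,
\[
\|z-z'\|\le K\|H(z)\|=K\|(I-\Pi)(H(z)-H(z'))\|\le\tfrac12\|z-z'\|.
\]
So $Z=V$ near $x$. Applying \eqref{eb} at $x+\tau e$ and letting $\tau\downarrow0$, we obtain
\begin{equation}\label{cone}
\dist(e,T(x))\le K\|H'(x)e\|\qquad\text{for all }e\in C_\Gamma.
\end{equation}

\emph{Step 2: arbitrary points.} Let $\bar x\in Z$, and let $x_k\to\bar x$ be regular points. Passing to a subsequence, assume that they share a face $\Gamma$, and that the spaces $T(x_k)$ have a common dimension $\nu$ and converge to a subspace $T$. Then $\bar x\in\Gamma$, $T\subset E_\Gamma\cap\ker H'(\bar x)$, and
\begin{equation}\label{cone2}
\dist(e,T)\le K\|H'(\bar x)e\|\qquad\text{for all }e\in C_\Gamma.
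\end{equation}
It follows that $T=E_\Gamma\cap\ker H'(\bar x)$.

Let $\Pi$ now project onto $H'(\bar x)E_\Gamma$. By the implicit function theorem, the set \eqref{manifold} coincides near $\bar x$ with a graph
\[
V_{\bar x}=\{\bar x+p+\gamma(p):p\in T,\ \|p\|<\varepsilon\}.
\]
Here $\gamma$ is of class $C^M$ with values in $E_\Gamma\cap T^\perp$, $\gamma(0)=0$, and $\varepsilon>0$ may be taken as small as we wish. For large $k$, the set $Z$ is, near $x_k$, a $\nu$-dimensional manifold contained in $V_{\bar x}$. It is therefore open in $V_{\bar x}$. By quasianalyticity, $H=0$ on $V_{\bar x}$.

Let $z\in Z$ be close to $\bar x$. Put $p=P_T(z-\bar x)$, $z'=\bar x+p+\gamma(p)$, and $e=z-z'$. Then $e\perp T$, $e\in C_\Gamma$, and $H(z)=H(z')=0$. By \eqref{cone2},
\[
\|e\|\le K\|H(z)-H(z')-H'(\bar x)e\|\le\tfrac12\|e\|.
\]
Hence $e=0$, and
\begin{equation}\label{inside}
Z\subset V_{\bar x}\quad\text{near }\bar x.
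\end{equation}

In particular, $\dim T(x)\le\nu$ at all regular points $x$ near $\bar x$. This holds for every dimension $\nu$ that occurs at regular points arbitrarily close to $\bar x$, so only one such dimension occurs. It is a locally constant function of $\bar x$. Since $Z$ is connected, it is constant. We call it $d(H)$.

\emph{Step 3: property (a).} Let $O$ be the interior of $Z(G)$ relative to $Z=Z(H)$. We take the graphs $V_{\bar x}$ so small that $G$ is of class $C^M$ on them. If $G$ vanishes on a nonempty open subset of $V_{\bar x}$, then it vanishes on $V_{\bar x}$, and \eqref{inside} gives $\bar x\in O$.

Let $\bar x$ be a regular point of $Z(G)$. Near $\bar x$, the set $Z(G)$ is a manifold of dimension $d(G)\ge d(H)$ contained in $V_{\bar x}$. So it is open in $V_{\bar x}$, and $O\neq\emptyset$.

Now let $\bar x$ lie in the closure of $O$. Then $O$ contains regular points of $Z$ arbitrarily close to $\bar x$. Near such a point, $Z$ is open in $V_{\bar x}$ and $G$ vanishes on $Z$. So $\bar x\in O$. Thus $O$ is nonempty, open, and closed in the connected set $Z$, and $Z(G)=Z$.

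\emph{Step 4: property (b).} Let $x$ be a regular point of $Z(H)$, with face $\Gamma$. Choose regular points $x_k$ of $Z(H_k)$ with $x_k\to x$. For large $k$, every facet through $x_k$ contains $x$. Hence the vectors of $T(x)\subset E_\Gamma$ are feasible directions at $x_k$.

If $d(H_k)<d(H)$, some unit vector $e_k\in T(x)$ is orthogonal to the tangent space of $Z(H_k)$ at $x_k$. Inequality \eqref{cone} for $H_k$ then gives
\[
1\le N\|H_k'(x_k)e_k\|\le N\|H_k'(x_k)-H'(x)\|.
\]
This is impossible for large $k$. \qed

\subsection{Proof of Lemma~\ref{dimension} in case (L)}

Let $H\in\E_K$. We first show that
\begin{equation}\label{nonzero}
Z(H)\ne\Omega\quad\Longrightarrow\quad H'(x)\ne0\text{ for all }x\in Z(H).
\end{equation}
Suppose that $H(x)=0$ and $H'(x)=0$. Let $z\in\Omega$ be close to $x$, with nearest point $z'\in Z(H)$. Then $\|z-z'\|\le K\|H(z)-H(z')\|\le\frac12\|z-z'\|$. So $H$, and therefore $H'$, vanishes near $x$ in $\Omega$. The set where $H=0$ and $H'=0$ is thus open and closed in $\Omega$, which proves \eqref{nonzero}.

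Define $d(H)=0$ if $Z(H)$ is a point, $d(H)=n$ if $Z(H)=\Omega$, and $d(H)=1$ otherwise. When $n=1$ the last case does not occur, by \eqref{nonzero}, because $Z(H)$ is an interval.

\emph{Property (a).} The claim is trivial if $d(H)=0$ or $d(G)=n$. It remains to treat $n=2$ and $d(G)=d(H)=1$. Let $x\in Z(G)$. The set $Z(G)$ is connected and is not a point, so $x$ is not isolated in it. A limit of normalized secants gives a unit vector $e$ with $G'(x)e=0$ and $H'(x)e=0$. By \eqref{nonzero}, $\ker H'(x)=\R e$.

Suppose that there are points $z_k\in Z(H)\setminus Z(G)$ with $z_k\to x$. Let $z_k'$ be a nearest point of $Z(G)$. Since $H(z_k)=H(z'_k)=0$, a subsequence of $(z_k-z_k')/\|z_k-z_k'\|$ converges to $e$ or $-e$. But \eqref{eb} for $G$ gives $\|z_k-z'_k\|\le K_G\|G(z_k)-G(z_k')\|$ for some $K_G$. In the limit, $1\le K_G\|G'(x)e\|=0$, which is false. So $Z(G)$ is open and closed in $Z(H)$, and the two sets coincide.

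\emph{Property (b).} If infinitely many of the sets $Z(H_k)$ are points, then $Z(H)$ is a point. If $Z(H_k)\ne\Omega$, then \eqref{eb} and the mean value inequality give $\max_\Omega\|H_k'\|\ge1/N$. If this happens infinitely often, then $H$ is not identically zero, so $Z(H)\ne\Omega$. These two facts give (b). \qed

\subsection{Proof of Lemma~\ref{delta}}

Otherwise there are $H_k\in\E_N$ with $d(H_k)\le d(G)$, $\max_{Z(G)}\|H_k\|\to0$, and $\Delta(Z(G),Z(H_k))>1/N$. Pass to a subsequence with limit $H\in\E_N$ as in Lemma~\ref{compact}. Then $Z(G)\subset Z(H)$ and $\Delta(Z(G),Z(H))\ge1/N$. By Lemma~\ref{dimension}(b), $d(H)\le d(G)$. This contradicts Lemma~\ref{dimension}(a). \qed

\subsection{Proof of Lemma~\ref{lock}}

Suppose that no pair $(j,\pi^*)$ has the stated property. Put $\pi_{-1}=\pi$. For $j=0,\dots,\ell$ in turn, $\pi_{j-1}$ is an $a_0$-extension of $\pi$, and the pair $(j,\pi_{j-1})$ fails. So there is an $a_j$-extension $\pi_j$ of $\pi_{j-1}$ all of whose $b_j$-extensions $\pi'$ satisfy $q(\pi',U_j)>1/(\ell+1)$.

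Since $a_k\ge b_j$ for $k>j$, the history $\pi_\ell$ is a $b_j$-extension of $\pi_j$ for every $j$. Hence $\sum_jq(\pi_\ell,U_j)>1$. This is impossible, because the sets $U_j$ are disjoint. \qed

\subsection{Proof of Corollary~\ref{finite}}

Take disjoint open sets $U_j\supset X_j$. Apply Lemma~\ref{lock} to any history, with $a_j=b_j=j$, to obtain $j$ and $\pi^*$. Starting from $\pi^*$, alternate two operations forever. First, append the vector obtained from the last one by halving the coordinates $i>j$. Second, pass to a $j$-extension $\pi'$ with $q(\pi',U_j)\le1/(\ell+1)$. All the histories obtained are $j$-extensions of $\pi^*$, so the second operation is always possible. The limit has type $j$, and \eqref{fatou} gives the bound. \qed

\subsection{Proof of Corollary~\ref{value}}

Use the family of Theorem~\ref{smooth} with $\ell=\lfloor1/(2\epsilon)\rfloor$. By \eqref{zj}, the optimal value for type $j$ is $F_j^*=-t_j/(4\ell)$. These values differ from one another by at least $5/(8\ell)>\epsilon$. So the sets $X_j=\{x\in\Omega:F_j^*\le F(x)\le F_j^*+\epsilon\}$ are pairwise disjoint. Corollary~\ref{finite} gives the upper bound $1/(\ell+1)<2\epsilon$.

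For the lower bound, draw $v$ uniformly from $\{-1+i\epsilon:1\le i\le\lceil1/\epsilon\rceil\}$. Let $x^y$ minimize $\|h(x,y)\|+\max\{f(x,y)-v,0\}$ on $\Omega$. At least one value of $v$ lies in $[F^*,F^*+\epsilon]$. For that value, the minimized functions converge uniformly to a function with minimum zero. So every limit point is feasible and satisfies $F\le v\le F^*+\epsilon$. \qed

\subsection{Proof of Proposition~\ref{extra}}

(a) Limit points are feasible by S2. For every $z\in Z(H)$ we have $f(x^y,y)\le f(z,y)$, and we pass to the limit.

(b) Put $\lambda^y=\rho\,h(x^y,y)/(\|h(x^y,y)\|^2+g(y)^2)^{1/2}$, so that $\|\lambda^y\|\le\rho$. Given a limit point $x$, take a subsequence with $(x^y,\lambda^y)\to(x,\lambda)$. By stationarity and S2,
\[
P_\Omega\big(x-\tau[\nabla F(x)+H'(x)^T\lambda]\big)=x\qquad\text{for all }\tau>0.
\]
If $H(x)\ne0$, then $\lambda=\rho H(x)/\|H(x)\|$. Take $\tau=\|H(x)\|/\rho$. Since $P_\Omega$ is nonexpansive,
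\[
\|P_\Omega(x-\nabla c(x))-x\|\le\tau\|\nabla F(x)\|<\sigma\|H(x)\|,
\]
which contradicts \eqref{rest}. So $x$ is feasible, and it is a KKT point. \qed

\end{document}
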